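# The price of shared landmarks in $(\epsilon,\gamma,\tau)$-similarity learning for domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain adaptation bounds of Dhouib and Redko favor landmarks that are shared by the source and the target. We determine how far this strategy can go. Consider a symmetric similarity on a finite set that has zero hinge loss at margin $\gamma$ on every distribution, using landmarks from that distribution's support. Under a covariate shift with $\chi^2$ divergence at most $D$, the features given by $n$ source and $m$ target landmarks allow an expected target error of at most
$$\min\Big\{1,\ \frac1{\gamma m},\ \frac1{\gamma n}+\sqrt{\frac{D}{\gamma n}}\Big\}.$$
Our main result is a lower bound for small $\gamma$, $n\ge\gamma^{-5}$ and $m\le n$. It matches this rate up to a factor of order $n^{O(\gamma)}\log n$, which is logarithmic when $\gamma\le1/\log n$. It holds for classification error and unrestricted coefficients, even if the source landmarks are replaced by any $n$ features chosen independently of the task. Up to similar factors, $\sqrt{N/\gamma}$ such features are necessary and sufficient for serving all targets on $N$ points. For positive semidefinite similarities, by contrast, the number of features needed depends on neither $D$ nor $N$.

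## 1 Introduction

A similarity function turns a few reference points, called landmarks, into a representation: each instance is described by its similarities to them. The $(\epsilon,\gamma,\tau)$-goodness theory of Balcan, Blum and Srebro [2, 3] explains when a linear classifier succeeds in this representation. Its appeal is that the similarity need not be positive semidefinite (PSD). In exchange, the landmarks are drawn from the distribution on which the classifier will be used.

This requirement becomes an issue in domain adaptation, where the representation is often built before the target is seen. Dhouib and Redko [1] address it by separating the distribution of the landmarks from that of the data. They suggest viewing the former as a "universal landmarks domain", and their bound on the target loss is smallest when both domains use the same landmarks. They close with two questions. Can a well-chosen landmark distribution give tighter bounds? Are source landmarks alone worse than a mixture of source and target landmarks?

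The definition in [1] no longer contains $\tau$, the parameter that controls how many landmarks must be drawn. We study both questions with this number restored. To isolate the effect of sharing, we consider the most favorable case: one symmetric similarity is perfectly good on every domain, with landmarks from that domain.

For a PSD similarity, sharing is then harmless, since random projection gives a small representation that works for any given target. We show that the general case is very different. We construct similarities for which no task-independent representation does substantially better than ordinary random source landmarks. In particular, the square-root dependence on the $\chi^2$ divergence in [1] survives every task-independent change of similarity or landmark distribution. We also show that target landmarks can help enormously, and that a mixture is essentially no better than its better component in the worst case. These statements hold for small margins and sufficiently many features, up to a factor of order $n^{O(\gamma)}\log n$.

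Section 2 recalls the definitions. Section 3 states the upper and lower bounds and compares them with earlier work. Section 4 describes the construction, and Section 5 discusses what remains open. All proofs are in the Supplementary material.

## 2 Preliminaries

Let $\mathcal X$ be a set of $N$ points, $f:\mathcal X\to\{-1,1\}$ a labeling and $K:\mathcal X\times\mathcal X\to[-1,1]$ a similarity. We write $l(s)=(1-s)_+$ for the hinge loss. For a landmark distribution $\mathcal R$, let
$$g_{\mathcal R}(x)=\mathbb E_{x'\sim\mathcal R}[f(x')K(x,x')].$$

**Definition 1** ([1, 3]). *$K$ is $(\epsilon,\gamma)$-good for $(\mathcal P,\mathcal R)$ if $\mathbb E_{x\sim\mathcal P}\,l(f(x)g_{\mathcal R}(x)/\gamma)\le\epsilon$. It is $(\epsilon,\gamma,\tau)$-good for $\mathcal P$ if this holds for some $\mathcal R\le\mathcal P/\tau$.*

The second notion is that of [3], with $x$ declared reasonable with probability $\tau\mathcal R(x)/\mathcal P(x)$.

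For a source $\mathcal S$ and a target $\mathcal T\ll\mathcal S$, put $\chi^2(\mathcal T,\mathcal S)=\mathbb E_{\mathcal S}(d\mathcal T/d\mathcal S-1)^2$. By Lemma 1 of [1], a similarity that is $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R)$ has loss at most
$$\epsilon+\sqrt{\chi^2(\mathcal T,\mathcal S)\,\mathcal M\,\epsilon}\tag{1}$$
for $(\mathcal T,\mathcal R)$, where $\mathcal M$ is its largest loss on the source.

A *representation* is a linear space $H\subseteq\mathbb R^{\mathcal X}$, such as the span of the features $K(\cdot,x_i')$ of some landmarks. We measure it by the error of its best classifier,
$$\operatorname{err}_{\mathcal P,f}(H)=\min_{h\in H}\mathcal P\{x:f(x)h(x)\le0\}.$$
A lower bound on this quantity also bounds the hinge loss from below, at every margin. It applies however the coefficients are learned.

Logarithms are natural, $1/0=\infty$, and $c,C$ denote positive absolute constants.

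## 3 Shared and domain-specific landmarks

### 3.1 Problem setup

**Definition 2.** *A symmetric similarity $K$ is $\gamma$-transferable for $f$ if, for every distribution $\mathcal P$, it is $(0,\gamma)$-good for $(\mathcal P,\mathcal R)$ for some $\mathcal R$ with $\operatorname{supp}\mathcal R\subseteq\operatorname{supp}\mathcal P$.*

Let $M(x,x')=f(x)f(x')K(x,x')$ and $Q(\alpha)=\alpha^\top M\alpha$. The next lemma shows that requiring zero loss and omitting $\tau$ are both inessential.

**Lemma 1.** *Let $K$ be symmetric and $\gamma>0$.*

1. *$K$ is $\gamma$-transferable for $f$ if and only if $Q(\mathcal R)\ge\gamma$ for every distribution $\mathcal R$.*
2. *If Definition 2 holds with loss $\epsilon<1$ in place of $0$, then $K$ is $(1-\epsilon)\gamma$-transferable.*
3. *If $K$ is $\gamma$-transferable, then for every $\mathcal P$ and $\tau\in(0,1)$ it is $(\tau,\gamma',\tau)$-good for $\mathcal P$, for some $\gamma'\ge\gamma$.*

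If $f$ is known, one feature suffices, and a single landmark distribution has zero loss on all domains. The question is what can be prepared without this knowledge.

**Definition 3.** *A $(\gamma,D)$-family consists of $\mathcal X$, $K$, a source $\mathcal S$ and finitely many tasks $(f,\mathcal T)$. For each task, $K$ is $\gamma$-transferable for $f$ and $\chi^2(\mathcal T,\mathcal S)\le D$. A shared representation is a random space $H$ whose law may depend on the whole family, but not on which task is to be solved.*

Within a task, the source and the target have the same deterministic labeling, as in [1]. Shared representations include those built from source landmarks or from a universal landmarks domain, with $K$ or with any other similarity designed for the family. They also include random features and embeddings learned from unlabeled source data.

Our bounds are expressed through
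$$\Phi_\gamma(n,m,D)=\min\Big\{1,\ \frac1{\gamma m},\ \frac1{\gamma n}+\sqrt{\frac D{\gamma n}}\Big\}.$$

### 3.2 Relating the target error to the number of landmarks

We begin with what random landmarks achieve.

**Theorem 1.** *Let $K$ be $\gamma$-transferable for $f$.*

*(a) Suppose $\chi^2(\mathcal T,\mathcal S)\le D$. Let $H$ be spanned by the features of $n\ge1$ source landmarks and $m\ge0$ target landmarks, all drawn independently. Then*
$$\mathbb E\operatorname{err}_{\mathcal T,f}(H)\le\Phi_\gamma(n,m,D).$$
*The least target hinge loss in $H$ has expectation at most $\sqrt{(1+D)/(\gamma n)}$.*

*(b) Suppose $n\ge\sqrt{8N\log(8N)/\gamma}$. Let $H$ be spanned by the features of $n$ uniform landmarks and by $n$ uniformly random sign vectors. With probability at least $1/2$, some $h\in H$ classifies all of $\mathcal X$ correctly.*

The failure probability in (b) drops to $2^{-j}$ if $j$ independent copies are combined.

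#### 3.2.1 Shared representations

In the lower bounds, $\gamma_0\in(0,1/2]$ is an absolute constant and
$$\Lambda=n^{C\gamma}\log n.$$
Thus $\Lambda=O(\log n)$ whenever $\gamma\le1/\log n$.

**Theorem 2.** *Let $0<\gamma\le\gamma_0$, $n\ge1/\gamma$ and $D\ge0$. There is a $(\gamma,D)$-family, with a uniform source on $N\le C\gamma\Lambda n^2$ points, in which every shared representation $H$ of dimension at most $n$ has a task with*
$$\mathbb E\operatorname{err}_{\mathcal T,f}(H)\ge c\min\Big\{1,\ \frac1{\gamma\Lambda n}+\sqrt{\frac D{\gamma\Lambda n}}\Big\}.$$
*If $D\ge C\gamma\Lambda n$, the right-hand side can be replaced by $0.3$.*

With $n$ source landmarks, the expected source error is at most $\epsilon=1/(\gamma n)$. Theorem 2 says that, up to $\Lambda$, no shared representation of that size avoids the inflation to $\epsilon+\sqrt{D\epsilon}$ seen in (1). This happens although $K$ has zero loss on every domain with suitable landmarks. For $D\ge1$, Theorem 1(a) shows that the same rate governs the hinge loss.

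The theorem also nearly matches Theorem 1(b). For fixed small $\gamma$ and large $N$, it gives families that need $N^{1/2-O(\gamma)}$ shared features to reach error below $0.3$. In the same families, $\lceil100/\gamma\rceil$ target landmarks reach error $0.01$.

In the language of goodness, we obtain the following limit on universal landmarks domains.

**Corollary 1.** *Take the family of Theorem 2 with $D\ge C\gamma\Lambda n$. Let $K'$ be any similarity, symmetric or not, and $\mu$ any distribution on $\mathcal X$. Suppose that for every task $K'$ is $(0.2,\gamma')$-good for $(\mathcal T,\mathcal R)$ for some $\mathcal R\le\mu/\tau'$. Then $\tau'\gamma'^2\le100/n$.*

#### 3.2.2 Adding target landmarks

We now allow access to the target, as proposed at the end of [1].

**Theorem 3.** *Let $0<\gamma\le\gamma_0$, $D\ge0$ and $m\ge1$.*

*(a) If $n\ge\max\{m,\gamma^{-5}\}$, there is a $(\gamma,D)$-family with the following property. Let $H_0$ be any shared representation of dimension at most $n$. Let $H$ be spanned by $H_0$ and the features $K(\cdot,x_i')$ of $m$ independent target landmarks. Then some task has*
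$$\mathbb E\operatorname{err}_{\mathcal T,f}(H)\ge c\,\Phi_{\gamma\Lambda}(n,m,D).$$

*(b) If $n\ge1/\gamma$, there is a $(\gamma,D)$-family with the following property. Let $H$ have dimension at most $n$ and be chosen by any randomized rule that knows the family and sees $m$ independent unlabeled target points. Then some task has*
$$\mathbb E\operatorname{err}_{\mathcal T,f}(H)\ge c\min\{1/m,\ \Phi_{\gamma\Lambda}(n,0,D)\}.$$

Part (a) matches Theorem 1(a) in all four parameters, up to a factor $O(\Lambda)$. Together with Theorem 2, it answers the mixture question of [1] in the worst case. Source landmarks alone can be far worse than a mixture. However, the optimal rate for a mixture is already attained, up to this factor, by using only its better component. Part (b) shows that arbitrary processing of the target points can gain at most a further factor $1/\gamma$.

### 3.3 Comparison with existing results

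**Kernels.** Suppose that $K$ is PSD, with feature map $\psi$. Lemma 1 then says that the convex hull of the vectors $f(x)\psi(x)$ is at distance at least $\sqrt\gamma$ from the origin. Random projection [4, 5] therefore gives a shared representation with expected error at most $Ce^{-c\gamma n}$ on every target. So the dependence on $D$ and $N$ in our bounds is due to indefiniteness. Balcan, Blum and Vempala [5] show that access to the data distribution is needed when a kernel is available only as a black box. Our obstruction persists when $K$ is completely known.

**Similarities versus kernels.** The separation in [3] concerns the hinge loss under one fixed distribution. It takes $\tau$ inversely proportional to the size of the concept class, so the similarity also needs many landmarks. Indeed, for a fixed distribution, the landmark theorem of [3] itself supplies a small shared representation whenever $\gamma$ and $\tau$ are constant. Our similarities can have constant $\gamma$ and $\tau$ on all distributions, and our bound concerns classification error.

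**Dimension lower bounds.** The closest technique is the counting of sign patterns [6, 7, 8]. Alon, Moran and Yehudayoff [8] use it to obtain classes of VC dimension two with sign rank $\Omega(\sqrt N/\log N)$. From their work we borrow the idea of labeling the lines of a finite geometry at random. Proposition 2 below is a routine error-tolerant version of this argument, for the probabilistic notion of dimension in [9]. These works do not provide a good similarity for their classes. The new steps are Proposition 1, which makes one similarity good on every distribution with a nearly optimal margin, and Proposition 3, which handles target landmarks.

**Transfer rates.** Hanneke and Kpotufe [10] also obtain a minimum of a source rate and a target rate. Their resource is labeled data for a given hypothesis class. Ours is the size of the representation, and our lower bounds allow unlimited labels for fitting the coefficients.

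**Other ingredients.** Lemma 1(1) is a form of the classical equivalence between copositivity and semimonotonicity of symmetric matrices [11]. Theorem 1 uses passive-aggressive updates [12] and their dual analysis [13], which needs only copositivity.

## 4 Analysis of the hard family

### 4.1 A Gram matrix with a reduced diagonal

Let $\kappa<q$ be powers of two, possibly with $\kappa=1$. Let $\Gamma$ be an additive subgroup of $\mathbb F_q$ of size $\kappa$, and put
$$\mathcal X=\mathbb F_q\times(\mathbb F_q/\Gamma),\qquad N=q^2/\kappa.$$
The *lines* are the $N$ sets $\{(u,au+b):u\in\mathbb F_q\}$, where $a\in\mathbb F_q$ and $b\in\mathbb F_q/\Gamma$. Each line has $q$ points. Multiplication by a nonzero field element is a bijection, so two distinct points lie on at most $\kappa$ common lines, and two distinct lines share at most $\kappa$ points. This is an additive version of Füredi's construction [14].

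Fix $p\in(0,1]$. Independently for each line $L$ and each $x\in L$, let $\sigma_{xL}$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Put $\sigma_{xL}=0$ for $x\notin L$. Let $A_L=\{x:\sigma_{xL}\ne0\}$, and let $\mathcal U_L$ be uniform on $A_L$. Each line defines a labeling
$$f_L(x)=\begin{cases}\sigma_{xL},&x\in A_L,\\-1,&x\notin A_L.\end{cases}$$

Let $G(x,x')=\sum_L\sigma_{xL}\sigma_{x'L}$ for $x\ne x'$, and $G(x,x)=0$. Let $\xi_{xx'}=\xi_{x'x}$ be further independent uniform signs, one for each pair of distinct points. For a large absolute constant $C_2$, define
$$\nu=\frac{\kappa}{\log(e/p)},\qquad t=\lceil C_2\nu\log q\rceil,$$
$$K_0(x,x')=\begin{cases}1+G(x,x')+100\sqrt\nu\,\xi_{xx'},&x\ne x',\\ t,&x=x',\end{cases}\qquad K=K_0/t.$$

The Gram matrix from which $G$ is taken has diagonal entries of about $pq$, which will be of order $n$. We keep a diagonal of only $t=O(1/\gamma)$. The noise $\xi$ limits what a few target landmarks can contribute.

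### 4.2 Three properties of the construction

Throughout this subsection, assume
$$pq\ge\max\{C_1n,\ q^{1/3}\},\tag{2}$$
where $C_1$ is a sufficiently large absolute constant. Probabilities refer to $\sigma$ and $\xi$.

**Proposition 1** (all domains are good). *There is an absolute constant $c_1\in(0,1]$ such that, with probability at least $0.9$, $K$ takes values in $[-1,1]$ and is $\frac{c_1}{\nu\log q}$-transferable for every $f_L$.*

**Proposition 2** (shared features fail). *With probability at least $0.9$, every line has $0.9pq\le|A_L|\le1.1pq$, and every space $H$ of dimension at most $2n+1$ satisfies*
$$\frac1N\sum_L\operatorname{err}_{\mathcal U_L,f_L}(H)\ge0.3.$$

**Proposition 3** (a few target landmarks do not repair them). *Suppose also that $p=1$ and $q\ge\kappa^5$. Let $Y_L$ be the set of points obtained in $\kappa$ independent draws from $\mathcal U_L$. With probability at least $0.8$, every space $H$ of dimension at most $2n+1$ that contains the constants satisfies*
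$$\frac1N\sum_L\mathbb E_{Y_L}\operatorname{err}_{\mathcal U_L,f_L}\big(H+\operatorname{span}\{K(\cdot,y):y\in Y_L\}\big)\ge\frac1{200}.$$

The parameters $\kappa$ and $p$ serve different regimes. For small margins we take $p=1$ and $\kappa\approx1/(\gamma\log n)$, which increases the source mass of each hard set. For constant margins we take $\kappa=1$ and $p=n^{-\Theta(\gamma)}$, which cancels the logarithm in Proposition 1.

## 5 Conclusions and future perspectives

Even a symmetric similarity that is perfect on every domain need not admit a small universal set of landmarks. In the stated parameter ranges, random source and target landmarks attain the worst-case optimal rate up to a factor $O(\Lambda)$. Replacing the source landmarks by other task-independent features cannot gain more than this factor.

Three questions remain. First, for constant $\gamma$ the size of a universal representation lies between $N^{1/2-O(\gamma)}$ and $O(\sqrt{N\log N})$, and we do not know whether a polynomial saving is always possible. Second, Theorem 3(b) leaves a factor $1/\gamma$ when the target points may be processed arbitrarily. Third, our lower bounds do not cover representations that are themselves learned from the labels of the task. It would be useful to quantify how labels trade against landmarks in that setting.

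## References

[1] S. Dhouib, I. Redko. Revisiting $(\epsilon,\gamma,\tau)$-similarity learning for domain adaptation. NeurIPS, 2018.

[2] M.-F. Balcan, A. Blum, N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 2008.

[3] M.-F. Balcan, A. Blum, N. Srebro. Improved guarantees for learning via similarity functions. COLT, 2008.

[4] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.

[5] M.-F. Balcan, A. Blum, S. Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.

[6] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[7] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

[8] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.

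[9] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[10] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.

[11] R. Cottle, J.-S. Pang, R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[12] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.

[13] S. Shalev-Shwartz, Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 2007.

[14] Z. Füredi. New asymptotics for bipartite Turán numbers. *J. Combin. Theory Ser. A*, 1996.

[15] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

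[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

---

# Supplementary material

## 1 Proofs from Section 3

### Proof of Lemma 1

Note that $f(x)g_{\mathcal R}(x)=(M\mathcal R)_x$. If $w$ minimizes $Q$ over the distributions on a set $B$, first-order optimality gives
$$(Mw)_x\ge Q(w)\quad\text{for }x\in B,\qquad\text{with equality on }\operatorname{supp}w.\tag{3}$$
If $Q\ge\gamma$ on all distributions, take $B=\operatorname{supp}\mathcal P$ and $\mathcal R=w$. By (3), the loss is zero.

Conversely, suppose that Definition 2 holds with loss $\epsilon\in[0,1)$. Take $B=\mathcal X$ and $\mathcal P=w$, and let $\mathcal R$ be the corresponding landmark distribution. Using $l(s)\ge1-s$, symmetry and (3),
$$(1-\epsilon)\gamma\le w^\top M\mathcal R=\mathcal R^\top Mw=Q(w).$$
This proves parts 1 and 2.

For part 3, let $\mathcal R$ minimize $Q$ over the distributions $\mathcal R\le\mathcal P/\tau$. Put
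$$\gamma'=\max_{x\in\operatorname{supp}\mathcal R}(M\mathcal R)_x\ge Q(\mathcal R)\ge\gamma.$$
If $(M\mathcal R)_x<\gamma'$, then $\mathcal R(x)=\mathcal P(x)/\tau$. Otherwise, moving a little mass to $x$ from a point attaining the maximum would decrease $Q$. The hinge loss at margin $\gamma'$ is therefore
$$\tau\sum_x\mathcal R(x)\big(1-(M\mathcal R)_x/\gamma'\big)=\tau\big(1-Q(\mathcal R)/\gamma'\big)\le\tau.\qquad\square$$

### Proof of Theorem 1

Draw $x_1,\dots,x_n$ independently from a distribution $\mathcal P$. For $\alpha\ge0$, let $h_\alpha=\sum_{x'}\alpha(x')f(x')K(\cdot,x')$. Starting from $\alpha_0=0$, set
$$l_i=l\big((M\alpha_{i-1})_{x_i}\big),\qquad\alpha_i=\alpha_{i-1}+l_ie_{x_i},$$
where $e_x$ is the coordinate vector of $x$. By Lemma 1, the potential $F(\alpha)=2\|\alpha\|_1-Q(\alpha)$ satisfies
$$F(\alpha)\le2\|\alpha\|_1-\gamma\|\alpha\|_1^2\le1/\gamma.$$
Step $i$ increases it by $2l_i^2-l_i^2K(x_i,x_i)\ge l_i^2$. Hence $\sum_il_i^2\le1/\gamma$.

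The average $\bar h=\frac1n\sum_{i=1}^nh_{\alpha_{i-1}}$ lies in the span of the landmark features. Since $x_i$ is independent of $\alpha_{i-1}$ and $l^2$ is convex,
$$\mathbb E\,\mathbb E_{x\sim\mathcal P}\,l(f(x)\bar h(x))^2\le\frac1{\gamma n}.\tag{4}$$

**(a)** The squared hinge loss dominates the error. Applying (4) to the target landmarks gives the bound $1/(\gamma m)$. For any set $B$, Cauchy–Schwarz gives $\mathcal T(B)\le\mathcal S(B)+\sqrt{D\,\mathcal S(B)}$. Take $B$ to be the error set of the predictor built from the source landmarks. Then (4) and Jensen's inequality give the remaining term of $\Phi_\gamma$. The hinge bound follows in the same way from $\mathbb E_{\mathcal T}l\le\sqrt{(1+D)\mathbb E_{\mathcal S}l^2}$.

**(b)** Take $\mathcal P$ uniform and put $r(x)=f(x)\,l(f(x)\bar h(x))$. Then $f(\bar h+r)\ge1$ everywhere. By (4) and Markov's inequality, $\|r\|_2^2\le4N/(\gamma n)$ with probability at least $3/4$.

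Let $\zeta_1,\dots,\zeta_n$ be the random sign vectors, and put $\hat r=\frac1n\sum_i\langle r,\zeta_i\rangle\zeta_i$. For each $x$,
$$\hat r(x)-r(x)=\frac1n\sum_i\sum_{x'\ne x}r(x')\zeta_i(x)\zeta_i(x').$$
This is a weighted sum of independent signs whose squared weights total at most $\|r\|_2^2/n$. Given the bound on $\|r\|_2$, Hoeffding's inequality yields
$$\mathbb P\big(\|\hat r-r\|_\infty\ge1\big)\le2Ne^{-\gamma n^2/(8N)}\le1/4.$$
So, with probability at least $1/2$, the function $\bar h+\hat r\in H$ has the sign of $f$ everywhere. $\square$

### Proof of Theorems 2 and 3

**Choice of parameters.** Set $\gamma_0=c_1/3$, and let the constant in the exponent of $\Lambda$ be at least $6/c_1$. Let $q_0$ be the least power of two with $q_0\ge C_1n$.

*Dense case: $\gamma\log q_0\le c_1$.* Take $q=q_0$ and $p=1$. Let $\kappa$ be the largest power of two not exceeding $c_1/(\gamma\log q)$. Then
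$$\frac c{\gamma\log n}\le\kappa\le\frac1\gamma\le n<q,\qquad N\le C\gamma n^2\log n.$$
If $n\ge\gamma^{-5}$, then also $q\ge\kappa^5$.

*Sparse case: $\gamma\log q_0>c_1$.* Take $\kappa=1$. Let $q$ be the least power of two with $q\ge q_0^{1+3\gamma/c_1}$, and let $p=q_0/q$. Then $q\le2q_0^2\le q_0^3$, and
$$\log(e/p)\ge\frac{3\gamma}{c_1}\log q_0\ge\frac\gamma{c_1}\log q.$$
Moreover, $N=q^2\le Cn^{2+6\gamma/c_1}$ and $\gamma\log n\ge c$.

In both cases $pq=q_0$, condition (2) holds, and $c_1/(\nu\log q)\ge\gamma$. Writing $\rho=0.9q_0/N$, we also have in both cases
$$N\le C\gamma\Lambda n^2,\qquad\rho\ge\frac c{\gamma\Lambda n},\qquad\kappa\ge\frac c{\gamma\Lambda}.\tag{5}$$
Fix $\sigma$ and $\xi$ satisfying the conclusions of Propositions 1 and 2, and of Proposition 3 when its assumptions hold. Such a choice exists because the failure probabilities total at most $0.4$.

**The family.** Let $\mathcal S$ be uniform on $\mathcal X$. For a number $k\ge1$ specified below, put
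$$\theta=\min\Big\{1,\frac k{2m},\sqrt{D\rho}\Big\},\qquad\mathcal T_L=(1-\theta)\mathcal S+\theta\,\mathcal U_L.$$
The tasks are the pairs $(f_L,\mathcal T_L)$. Since $\mathcal S(A_L)\ge\rho$, we have $\chi^2(\mathcal T_L,\mathcal S)\le\theta^2/\rho\le D$. So this is a $(\gamma,D)$-family. Also,
$$\mathcal T_L\ge\max\{\theta,\rho\}\,\mathcal U_L,\qquad\max\{\theta,\rho\}\ge\tfrac12\min\Big\{1,\frac km,\rho+\sqrt{D\rho}\Big\}.\tag{6}$$

**Theorem 2.** Take $m=0$. Proposition 2 applies to every realization of $H$, and the law of $H$ does not depend on $L$. Hence some $L$ has $\mathbb E\operatorname{err}_{\mathcal U_L,f_L}(H)\ge0.3$. The bound follows from (5) and (6). If $D\ge C\gamma\Lambda n$ with $C$ large, then $D\rho\ge1$, so $\theta=1$ and $\mathcal T_L=\mathcal U_L$.

**Theorem 3(b).** Take $k=1$. With probability $(1-\theta)^m\ge1/2$, all $m$ points come from the component $\mathcal S$ of the target. Conditionally on this event, the law of $H$ does not depend on $L$. By Proposition 2, some $L$ has $\mathbb E\operatorname{err}_{\mathcal U_L,f_L}(H)\ge0.15$. Now use (5) and (6). This argument works for every dimension up to $2n+1$.

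**Theorem 3(a).** Take $k=\kappa$. In the sparse case $k=1$ and $\dim H\le2n$, so the preceding argument applies.

In the dense case, draw independently $m$ points from $\mathcal S$, $\kappa$ points from $\mathcal U_L$ forming $Y_L$, and $J\sim\mathrm{Bin}(m,\theta)$. By Markov's inequality, $J\le\kappa$ with probability at least $1/2$. On this event, realize the target landmarks as the first $m-J$ source points and the first $J$ draws from $\mathcal U_L$.

Let $H_1$ be spanned by $H_0$, the constants and the features of all $m$ source points. Its dimension is at most $2n+1$. It is independent of $J$ and $Y_L$, and its law does not depend on $L$. When $J\le\kappa$,
$$H\subseteq H_1+\operatorname{span}\{K(\cdot,y):y\in Y_L\}.$$
By Proposition 3, some $L$ has $\mathbb E\operatorname{err}_{\mathcal U_L,f_L}(H)\ge1/400$.

In both cases, (5) and (6) give the bound $c\,\Phi_{\gamma\Lambda}(n,m,D)$. $\square$

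### Proof of Corollary 1

Draw $x_1',\dots,x_n'$ independently from $\mu$. The features $K'(\cdot,x_i')$ span a shared representation. For any task, this space contains
$$h=\frac1{n\gamma'}\sum_i\frac{\mathcal R(x_i')}{\mu(x_i')}f(x_i')K'(\cdot,x_i').$$
At each $x$, the mean of $h(x)$ is $g_{\mathcal R}(x)/\gamma'$, with $g_{\mathcal R}$ computed from $K'$. Its variance is at most $1/(n\tau'\gamma'^2)$. Since $l$ is 1-Lipschitz, the expected target error is at most $0.2+(n\tau'\gamma'^2)^{-1/2}$. By Theorem 2, this quantity is at least $0.3$. $\square$

## 2 Proofs from Section 4

By (2), we may assume that $q$ exceeds any fixed absolute constant.

The first lemma shows that the quadratic form of one line has a subgaussian *lower* tail. Only this tail matters for transferability.

**Lemma 2.** *Let $\sigma_1,\sigma_2,\dots$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. For a finite real vector $v$, put*
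$$Z=\sum_{i\ne j}v_iv_j\sigma_i\sigma_j,\qquad V=\sum_{i\ne j}v_i^2v_j^2,\qquad s=\frac1{\log(e/p)}.$$
*Then $\mathbb Ee^{-\lambda Z}\le e^{Cs\lambda^2V}$ for all $\lambda\ge0$.*

*Proof.* We have $\mathbb Ee^{\sigma_i^2/s}=\mathbb Ee^{\sigma_i^4/s}\le1+e$. By the standard equivalence of subgaussian conditions and centering [16, Sections 2.5–2.6], both $\sigma_i$ and $\sigma_i^2-p$ have moment generating function at most $e^{Cs\lambda^2}$ for all real $\lambda$. Also, $p\le s$.

Order the coordinates so that $|v_1|$ is largest. Put $W=\sum_{i>1}v_i\sigma_i$ and $r^2=\sum_{i>1}v_i^2$. For every $i$ we have $\sum_{j\ne i}v_j^2\ge r^2$, so $V\ge v_1^2r^2+r^4$. Decompose
$$Z=\underbrace{2v_1\sigma_1W}_{Z_1}+\underbrace{(W^2-pr^2)}_{Z_2}+\underbrace{\sum_{i>1}v_i^2(p-\sigma_i^2)}_{Z_3}.$$
Conditioning on $\sigma_1$ gives $\mathbb Ee^{-\lambda Z_1}\le e^{Cs\lambda^2v_1^2r^2}$. Independence gives $\mathbb Ee^{-\lambda Z_3}\le e^{Cs\lambda^2r^4}$.

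Finally, $\mathbb EW^2=pr^2$ and $\mathbb EW^4\le3pr^4$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$,
$$\mathbb Ee^{-\lambda Z_2}\le e^{\lambda pr^2}\big(1-\lambda pr^2+\tfrac32\lambda^2pr^4\big)\le e^{\frac32s\lambda^2r^4}.$$
Hölder's inequality, with three equal exponents, completes the proof. $\square$

### Proof of Proposition 1

**Boundedness.** Since $p\ge1/q$, we have $\nu\log q\ge\kappa/2$. For $C_2\ge204$ it follows that
$$t\ge102\kappa\ge1+\kappa+100\sqrt\nu.$$
As $|G|\le\kappa$, this gives $|K|\le1$.

**Integer vectors.** For a line $L$, let $E^L$ have zero diagonal and off-diagonal entries
$$E^L(x,x')=\sum_{L'\ne L}\sigma_{xL'}\sigma_{x'L'}+100\sqrt\nu\,\xi_{xx'}.$$
Fix a unit vector $v$ and apply Lemma 2 to its restriction to each line $L'\ne L$. The lines are independent. Each pair of points lies on at most $\kappa$ lines, so the quantities $V$ sum to at most $\kappa$. The noise contributes an independent weighted sum of signs with variance at most $C\nu$. Thus
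$$\mathbb Ee^{-\lambda v^\top E^Lv}\le e^{C\nu\lambda^2}\quad(\lambda\ge0),\qquad\mathbb P\big(v^\top E^Lv<-t/20\big)\le e^{-ct^2/\nu}.$$

There are at most $N(2N+1)^t\le q^{5t}$ pairs consisting of a line and an integer vector of $\ell_1$ norm at most $t$. Also, $t/\nu\ge C_2\log q$. For $C_2$ large, a union bound shows that, with probability at least $0.9$,
$$v^\top E^Lv\ge-\frac t{20}\|v\|_2^2\quad\text{for all }L\text{ and all }v\in\mathbb Z^{\mathcal X}\text{ with }\|v\|_1\le t.\tag{7}$$

**All distributions.** We extend (7) by Maurey's sampling argument, as in the transfer principle of [15]. Fix a line $L$ and a distribution $\mathcal R$, and put $z(x)=f_L(x)\mathcal R(x)$. Draw $x_1,\dots,x_t$ independently from $\mathcal R$, and let $v=\sum_if_L(x_i)e_{x_i}$. Since $E^L$ has zero diagonal,
$$\mathbb E\,v^\top E^Lv=t(t-1)\,z^\top E^Lz,\qquad\mathbb E\|v\|_2^2=t+t(t-1)\|z\|_2^2.$$
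Averaging (7) gives
$$z^\top E^Lz\ge-\frac1{10}-\frac t{20}\|z\|_2^2.\tag{8}$$

By the definition of $K_0$,
$$z^\top K_0z\ge\Big(\sum_xz(x)\Big)^2+\Big(\sum_x\sigma_{xL}z(x)\Big)^2+z^\top E^Lz+(t-2)\|z\|_2^2.$$
Let $a=\mathcal R(A_L)$. Then $\sum_x\sigma_{xL}z(x)=a$ and $-\sum_xz(x)\ge1-2a$. So the two squares sum to at least $a^2+(1-2a)_+^2\ge1/5$. Together with (8) and $t-2\ge t/20$, this yields $z^\top K_0z\ge1/10$.

Hence $Q(\mathcal R)\ge1/(10t)\ge1/(20C_2\nu\log q)$ for every $\mathcal R$. Lemma 1 gives the claim with $c_1=1/(20C_2)$. $\square$

### Proof of Proposition 2

By Chernoff's bound and (2), the size condition fails with probability at most $2q^2e^{-q^{1/3}/300}\le0.05$. Condition on a set of incidences $I=\{(x,L):\sigma_{xL}\ne0\}$ satisfying it. The signs on $I$ are then independent and uniform.

We use the following form of Warren's theorem [17, Theorem 6.2.1]. If $r\ge d\ge2$, then $r$ real polynomials of degree at most two in $d$ variables realize at most $(100r/d)^d$ sign vectors in $\{-1,0,1\}^r$.

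Suppose that functions $h_L$ all lie in one space of dimension at most $2n+1$. Then $h_L(x)=\langle w_L,\phi_x\rangle$ for some vectors $w_L,\phi_x\in\mathbb R^{2n+1}$. These values are quadratic polynomials in $d=2N(2n+1)\le6Nn$ variables, and $|I|/d\ge0.15C_1$.

Let $\Pi$ be the set of all sign vectors $(\operatorname{sign}h_L(x))_{(x,L)\in I}$ that arise in this way, over all such spaces. It depends only on $I$ and $n$. For $C_1$ large,
$$|\Pi|\le\exp(10^{-5}|I|).\tag{9}$$

By Hoeffding's inequality, a fixed member of $\Pi$ differs from $\sigma$ in fewer than $0.4|I|$ places with probability at most $e^{-|I|/50}$. Therefore, except with probability $0.05$,
$$\text{every member of }\Pi\text{ differs from }\sigma\text{ on at least }0.4|I|\text{ incidences.}\tag{10}$$
Now let $h_L$ be an optimal classifier in $H$ for $(\mathcal U_L,f_L)$. By (10), the average error is at least
$$\frac{0.4|I|}{1.1pqN}\ge\frac{0.4\cdot0.9}{1.1}>0.3.\qquad\square$$

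### Proof of Proposition 3

Here $\nu=\kappa$, $A_L=L$ and $|I|=qN$. We show that, on a constant fraction of the mistakes made by the shared features, the noise in the landmark features outweighs their signal.

**Step 1: the signal is small on most of each line.** For $y,y'\in L$, put
$$\Sigma_L(y,y')=\sum_{x\in L}G(x,y)G(x,y').$$
The terms with $x\in\{y,y'\}$ vanish. Given all the signs at $y$ and $y'$, the other terms are independent and bounded by $\kappa^2$ in absolute value. The term indexed by $x$ has conditional mean $\sum_{L'\ni x,y,y'}\sigma_{yL'}\sigma_{y'L'}$.

If $y=y'$, the total mean is at most $q\kappa$. If $y\ne y'$, its absolute value is at most
$$\sum_{L'\ni y,y'}|L\cap L'|\le q+\kappa^2\le2q.$$
A deviation from the mean exceeding $q$ has probability at most $2e^{-q/(2\kappa^4)}\le2e^{-q^{1/5}/2}$. There are at most $q^4$ triples $(L,y,y')$, so with probability at least $0.95$ no such deviation occurs.

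On this event, Gershgorin's theorem gives, for every $L$, every $Y\subseteq L$ with $|Y|\le\kappa$ and every $\beta\in\mathbb R^Y$,
$$\sum_{x\in L}\Big(\sum_{y\in Y}\beta_yG(x,y)\Big)^2\le4q\kappa\|\beta\|_2^2.$$
Consequently,
$$\Big|\sum_{y\in Y}\beta_yG(x,y)\Big|\le25\sqrt\kappa\,\|\beta\|_2\quad\text{for all but at most }0.01q\text{ points }x\in L.\tag{11}$$
Fix $\sigma$ satisfying (10) and (11).

**Step 2: most incidences use separate noise variables.** Draw the sets $Y_L$ independently for different lines, and write $\mathbf Y=(Y_L)_L$. Call an incidence $(x,L)$ *clean* if both of the following hold:

- $x\notin Y_L$;
- for every $y\in Y_L$ and every line $L'\ne L$ containing $x$ and $y$, the set $Y_{L'}$ contains neither $x$ nor $y$.

The sets of pairs $\{\{x,y\}:y\in Y_L\}$ belonging to distinct clean incidences are disjoint. This follows from the first condition for incidences on the same line, and from the second for incidences on different lines.

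An incidence fails to be clean with probability at most
$$\frac\kappa q+\kappa^2\cdot\frac{2\kappa}q\le3q^{-2/5}\le\frac1{20}.$$
Call $\mathbf Y$ *regular* if at least $0.9|I|$ incidences are clean. By Markov's inequality, $\mathbf Y$ is regular with probability at least $1/2$.

**Step 3: a uniform statement about the noise.** For each possible $Y_L$, fix a $1/(4\sqrt\kappa)$-net of the unit sphere of $\mathbb R^{Y_L}$ with at most $(9\sqrt\kappa)^\kappa$ elements.

Fix a regular $\mathbf Y$, a sign vector in $\Pi$, and a net vector $\hat\beta_L$ for each line. By (10), the sign vector differs from $\sigma$ on at least $0.3|I|$ clean incidences. For these incidences, consider the events
$$\sigma_{xL}\sum_{y\in Y_L}\hat\beta_{L,y}\,\xi_{xy}\le-\tfrac12.\tag{12}$$
They are independent by Step 2. Each sum is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each event has probability at least $3/32$.

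The expected number of events that occur is thus at least $0.028|I|$. By Hoeffding's inequality, at least $0.02|I|$ of them occur, except with probability $\exp(-10^{-4}|I|)$.

By (9) and $\kappa\le q^{1/5}$, the number of possible choices of $\mathbf Y$, the sign vector and the net vectors is at most
$$q^{\kappa N}\,|\Pi|\,(9\sqrt\kappa)^{\kappa N}\le\exp(2\cdot10^{-5}|I|).$$
So, with probability at least $0.95$ over $\xi$, the conclusion holds for all choices at once. Fix such a $\xi$. The probability excluded so far, over $\sigma$ and $\xi$, is at most $0.15$.

**Step 4: conclusion.** Let $\mathbf Y$ be regular, and let $H$ be as in the proposition. Since $H$ contains the constants, any classifiers in the enlarged spaces can be written as
$$h_L=a_L+\sum_{y\in Y_L}\beta_{L,y}\big(K_0(\cdot,y)-1\big),\qquad a_L\in H.$$
Apply Step 3 to the sign vector of $(a_L)_L$ and to net vectors nearest to $\beta_L/\|\beta_L\|_2$. If $\beta_L=0$, choose any net vector. Replacing a unit vector by its net approximation changes the sum in (12) by at most $1/4$. Hence at least $0.02|I|$ clean incidences satisfy
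$$\sigma_{xL}a_L(x)\le0,\qquad\sigma_{xL}\cdot100\sqrt\kappa\sum_{y\in Y_L}\beta_{L,y}\xi_{xy}\le-25\sqrt\kappa\,\|\beta_L\|_2.$$
At least $0.01|I|$ of them also satisfy the inequality in (11). For these incidences $x\notin Y_L$, so $K_0(x,y)-1=G(x,y)+100\sqrt\kappa\,\xi_{xy}$ for all $y\in Y_L$. Adding the three contributions gives $\sigma_{xL}h_L(x)\le0$.

Thus the average error over the lines is at least $0.01$ whenever $\mathbf Y$ is regular. Its expectation over $\mathbf Y$ is at least $1/200$. $\square$
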